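# The Feedback Capacity of the $(d,\infty)$-RLL Input-Constrained Binary Erasure Channel: A Tightness Criterion and Sharp Large-$d$ Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the binary erasure channel (BEC) with erasure probability $\epsilon\in(0,1)$, causal noiseless feedback, and $(d,\infty)$-runlength limited (RLL) inputs. Rameshwar and Kashyap (2022) stated that its feedback capacity equals a maximum over $d+1$ parameters. We show that their expression, which is always an upper bound, equals the capacity if, and only if, its maximizer satisfies one explicit inequality. The inequality holds for $d\le 2$. For $d\ge3$, it holds when $1-\epsilon\le 1/((d+1)^2\ln d)$ and fails when $1-\epsilon\ge 1/((d-1)^2\ln d)$. We then show that the root $U$ of a scalar equation gives the capacity to within a relative error of $\sqrt{3/((d+1)\ln(d+1))}$, for all $d\ge2$ and all $\epsilon\in(0,1)$. Further, for fixed $\epsilon$ and $d\to\infty$, a retransmission scheme and a converse of matching order show that the capacity is $U-\Theta(d^{-2}\ln^2 d)$.

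## I. Introduction

Recording systems often restrict their inputs so as to avoid patterns that are hard to read back. A basic restriction is the $(d,\infty)$-RLL constraint, under which any $d+1$ consecutive bits contain at most one $1$. We study the capacity $C$ of the BEC under this constraint, when the encoder sees all past outputs.

Sabag, Permuter and Kashyap [3] found $C$ for $d=1$, and Peled, Sabag and Permuter [4] solved the corresponding $(0,k)$-RLL problem. For general $d$, Rameshwar and Kashyap derived bounds in [2], using the $Q$-graph method of [5]. They later stated [1, Theorem III.1] that $C$ equals

$$
R^*:=\max_{\vec p\in\Delta_d}R(\vec p),\qquad 
R(\vec p):=\frac{\bar\epsilon\sum_{i=0}^d\epsilon^i h_b(p_i)}{\sum_{i=0}^d\epsilon^i+d\bar\epsilon\sum_{i=0}^d\epsilon^i p_i}, \tag{1}
$$

where $\bar\epsilon=1-\epsilon$, $h_b$ is the binary entropy function, and $\Delta_d=\{\vec p\in[0,1]^{d+1}:\sum_i p_i\le1\}$.

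This statement cannot hold in general. The density of $1$s in a long input is at most $1/(d+1)$, so $C\le\bar\epsilon\,h_b(1/(d+1))$. For $d=100$ and $\epsilon=1/2$, this gives $C<0.0278$ nats. However, taking $p_0=\dots=p_{19}=1/20$ and all other $p_i=0$ gives $R^*>0.0283$ nats.

The gap in [1] lies in the coding scheme. The constraint is checked there after a received $1$ and along runs of erasures, but not when a received $0$ follows an erasure. At that point the scheme returns to its first labelling, although some surviving messages have recently sent a $1$.

In this work, we first determine exactly when $C=R^*$, for $0<\epsilon<1$. Equality always holds for $d\le2$, while for $d\ge3$ it requires $\bar\epsilon<1/((d-1)^2\ln d)$. We then replace (1) by the positive root $U$ of

$$
(d+1)U=\bar\epsilon\,\ln\sum_{j=0}^{d}e^{-jU}+\epsilon\ln\frac1\epsilon . \tag{2}
$$

We prove that $C/U\to1$ as $d\to\infty$, uniformly in $\epsilon\in(0,1)$, and that $U-C$ has exact order $d^{-2}\ln^2d$ for each fixed $\epsilon$. In the latter regime, the bounds in [2] and [6] leave a gap of order $d^{-1}\ln\ln d$. We do not obtain an exact finite formula in the range where $C<R^*$.

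Section II sets up the problem, and Section III states the results. The coding schemes and upper bounds are in Section IV. Section V lists what remains open.

## II. Notation and Preliminaries

### A. Notation

Logarithms are natural, and rates are in nats. Throughout, $d\ge1$, $N:=d+1$ and $0<\epsilon<1$. We write $\bar\alpha=1-\alpha$, $[n]=\{1,\dots,n\}$ and $x^n=(x_1,\dots,x_n)$. Asymptotic notation refers to $d\to\infty$, with constants that may depend on $\epsilon$.

For $x\ge0$ and $y>0$, let $\phi(x,y):=x\ln(x/y)-x+y\ge0$. The inequality $\phi(x,ye^\lambda)\ge0$ can be written as

$$
\lambda x\le\phi(x,y)+y(e^\lambda-1),\qquad\lambda\in\mathbb R. \tag{3}
$$

### B. Problem Definition

The erasure pattern $\theta=(\theta_1,\theta_2,\dots)$ is i.i.d. Ber$(\epsilon)$ and independent of the uniformly distributed message $M$. The output $Y_t$ is "?" if $\theta_t=1$, and is $X_t$ otherwise.

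**Definition II.1.** A feedback code of length $n$ consists of maps $X_t=f_t(M,Y^{t-1})\in\{0,1\}$, $t\in[n]$, that never place two $1$s in $N$ consecutive slots, together with a decoder acting on $Y^n$. The feedback capacity $C=C^{\rm fb}_{(d,\infty)}(\epsilon)$ is the supremum of the rates attainable with vanishing average error probability.

Equivalently, $X_t$ is a function of $(M,\theta^{t-1})$.

### C. Schedules

Consider a constrained encoder, possibly randomized, and let $T$ be the first time at which a $1$ is received. Put

$$
u_t=P(X_t=1,\ T\ge t\mid\theta),\qquad Z_t=1-\sum_{j\le t}\bar\theta_ju_j,
$$

with $u_t=0$ and $Z_t=1$ for $t\le0$. Then $Z_t=P(T>t\mid\theta)$. The events $\{X_j=1,T\ge j\}$, $t-d\le j\le t$, are disjoint subsets of $\{T>t-N\}$. Hence,

$$
u_{t-d}+\dots+u_t\le Z_{t-N}. \tag{4}
$$

**Definition II.2.** A *schedule* is a sequence of non-negative functions $u_t(\theta^{t-1})$ that satisfies (4) for all $t$ and $\theta$, and has $\sum_{t\ge0}\mathbb EZ_t<\infty$.

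A schedule defines a random time $T$ by $P(T=t\mid\theta)=\bar\theta_tu_t$. We set

$$
\mathsf H:=H(T\mid\theta)=-\bar\epsilon\sum_t\mathbb E[u_t\ln u_t],\qquad \mathsf L:=d+\mathbb ET\ge N .
$$

The geometric law maximizes entropy for a given mean, so

$$
\mathsf H\le1+\ln\mathsf L. \tag{5}
$$

A received $1$ resets the system, as was exploited in [1], [3], [4]. The next lemma records this through routine renewal and random coding arguments.

**Lemma II.1.** *We have $C=\sup\mathsf H/\mathsf L$, where the supremum is over all schedules.*

*Proof.* Fix a schedule, and let $F_t=Z_{t-N}-\sum_{j=t-d}^{t-1}u_j\ge u_t$. Call the encoder *free* if no $1$ has been received and its last $d$ inputs contain no $1$. At time $t$, a free encoder sends a $1$ with probability $u_t/F_t$ (with $0/0=0$), and any other encoder sends a $0$. By induction, given $\theta$, the encoder is free with probability $F_t$ and sends a $1$ with probability $u_t$. When a $1$ is received, the encoder sends $d$ $0$s and begins a new, independent cycle.

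Give each of $\lceil e^{nR}\rceil$ messages an independent random seed for this encoder. The decoder outputs the message that agrees with all unerased outputs, provided there is only one. Given $Y^n$, a wrong message agrees with probability at most $\prod_iu_{T_i}$, where the product is over the completed cycles. By the strong law of large numbers, $-\frac1n\ln\prod_iu_{T_i}\to\mathsf H/\mathsf L$. The union bound then shows that every $R<\mathsf H/\mathsf L$ is achievable.

Conversely, take a code of length $n$, and extend it by repeating the word $0^d1$. Let $\tau_0=0$, let $\tau_{i-1}+T_i$ be the time of the $i$th received $1$, and let $\tau_i=\tau_{i-1}+T_i+d$. Given $Y^{\tau_{i-1}}$, the later erasures are i.i.d. and independent of $M$, so the code induces a schedule $u^{(i)}$ for the $i$th cycle. Let $\nu$ be the first $i$ with $\tau_i\ge n$. Then

$$
I(M;Y^n)=H(Y^n\mid\theta)\overset{(a)}{\le}\mathbb E\sum_{i\le\nu}\big(-\ln u^{(i)}_{T_i}\big)\overset{(b)}{\le}\Big(\sup\frac{\mathsf H}{\mathsf L}\Big)\mathbb E\tau_\nu ,
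$$

where

- (a) holds because $\theta$ and $(T_1,\dots,T_\nu)$ determine $Y^n$, and
- (b) follows by conditioning the $i$th term on $Y^{\tau_{i-1}}$, which determines whether $i\le\nu$.

Since $\mathbb E\tau_\nu\le n+d+N/\bar\epsilon$, Fano's inequality completes the proof. ∎

### D. Bounds on Feedback Capacity

We recall two earlier results, for comparison only. With $V(p)=h_b(p)/(dp+1/\bar\epsilon)$, it is shown in [2] that

$$
\max_{0\le p\le1/(d+1)}V(p)\le C\le\max_{0\le p\le1/(1+d\epsilon)}V(p).
$$

Also, $\bar\epsilon$ times the noiseless capacity of the constraint is achievable, even without feedback [6]. For fixed $\epsilon$, that rate is $\frac{\bar\epsilon}d(\ln d-\ln\ln d+o(1))$, while the upper bound above is $\frac{\bar\epsilon}d(\ln d+O(1))$.

## III. Main Results

### A. Exact Capacity With Feedback

Let $\vec\delta=(\delta_0,\dots,\delta_d)$ be the maximizer in (1), which is unique by Lemma IV.1.

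**Theorem III.1.** *For $d\ge1$ and $\epsilon\in(0,1)$, we have $C\le R^*$, with equality if, and only if,*

$$
\delta_0(1-\delta_{d-1})\le\delta_d. \tag{$\star$}
$$

The inequality $C\le R^*$ is [1, Lemma IV.3]; our contribution is the criterion for equality. The next proposition, proved in Appendix A, locates the range in which the criterion holds.

**Proposition III.1.** *Let $\epsilon\in(0,1)$. Condition $(\star)$ holds if $d\le2$. For $d\ge3$, it holds if $\bar\epsilon\le\frac1{(d+1)^2\ln d}$, and it fails if $\bar\epsilon\ge\frac1{(d-1)^2\ln d}$.*

In particular, $C<R^*$ for every $d\ge3$ and $0<\epsilon\le0.77$.

### B. Capacity for Large $d$

The right side of (2) is positive and decreasing in $U$, so (2) has exactly one positive root.

**Theorem III.2.** *Let $U$ be the positive root of (2).*

*(i) For all $d\ge2$ and $\epsilon\in(0,1)$,*

$$
\Big|\frac CU-1\Big|\le\sqrt{\frac3{N\ln N}} .
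$$

*Moreover, $C\le U$ whenever $NU\ge\ln(1/\epsilon)$.*

*(ii) For each $\epsilon\in(0,1)$, there are positive constants $c_1,c_2,d_0$ such that, for all $d\ge d_0$,*

$$
c_1\frac{\ln^2d}{d^2}\le U-C\le c_2\frac{\ln^2d}{d^2}.
$$

*Remark.* The decoder in Lemma II.1 never outputs a wrong message, and the encoder sees when it fails. We may therefore discard the worse half of the messages and, after a failure, send $d$ $0$s and start again. Thus, every rate below $C$ is also achieved by zero-error variable-length codes.

Both theorems are proved in Section IV. We note here some estimates for $U$. Let $A:=\sum_{j=0}^de^{-jU}$. Jensen's inequality and (2) give

$$
\ln N-\tfrac12NU\le\ln A\le\ln N,\qquad \tfrac23\bar\epsilon\ln N\le NU\le1+\ln N. \tag{6}
$$

For fixed $\epsilon$, it follows that

$$
U=\Theta\Big(\frac{\ln d}d\Big),\qquad A=\frac{1-e^{-NU}}{1-e^{-U}}=\frac{1+o(1)}U. \tag{7}
$$

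**Corollary III.1.** *For fixed $\epsilon\in(0,1)$, as $d\to\infty$,*

$$
C=\frac{\bar\epsilon}d\Big(\ln d-\ln\ln d+\frac{h_b(\epsilon)}{\bar\epsilon}+o(1)\Big),\qquad \frac C{R^*}\to\bar\epsilon .
$$

*Proof.* By (2) and (7), $z=NU/\bar\epsilon$ satisfies $z+\ln z=\ln N+h_b(\epsilon)/\bar\epsilon+o(1)$. Together with Theorem III.2(ii), this gives the expansion.

Next, put $a=dR^*$. The equation $R(\vec\delta)=R^*$ says that $R^*$ is a weighted average of the numbers $\bar\epsilon(h_b(\delta_i)-a\delta_i)$. Since $h_b(p)-ap\le\ln(1+e^{-a})$, we get, for all $d$ and $\epsilon$,

$$
a\le d\bar\epsilon\ln(1+e^{-a}). \tag{8}
$$

Hence $ae^a\le d$, and so $a\le\ln d$ for $d\ge3$. On the other hand, $R(\frac{\ln d}d,0,\dots,0)=(1+o(1))\frac{\ln d}d$. Thus $R^*=(1+o(1))\frac{\ln d}d$. ∎

## IV. Feedback Coding Schemes and Upper Bounds

### A. The Block Scheme

Define

$$
\Psi(\vec p):=\sum_{i=0}^d\epsilon^i\big[\bar\epsilon h_b(p_i)-R^*(1+d\bar\epsilon p_i)\big].
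$$

On $\Delta_d$ we have $\Psi\le0$, with equality exactly at the maximizers of $R$.

**Lemma IV.1.** *The maximizer $\vec\delta$ is unique, and there is a $\mu\ge0$ such that*

$$
\ell_i:=\ln\frac{1-\delta_i}{\delta_i}=dR^*+\mu\epsilon^{-i},\qquad \mu\Big(1-\sum_i\delta_i\Big)=0. \tag{9}
$$

*In particular, $\frac12>\delta_0\ge\dots\ge\delta_d>0$. If $(\star)$ fails, then $\mu>0$ and $\sum_i\delta_i=1$.*

*Proof.* The function $\Psi$ is strictly concave, which gives uniqueness. At a point with a zero coordinate, its derivative towards an interior point of $\Delta_d$ is $+\infty$. Hence all $\delta_i$ lie in $(0,1)$, and (9) is the Karush–Kuhn–Tucker condition. If $\mu=0$, then all $\delta_i$ are equal, and $(\star)$ holds. ∎

Following the finite-state machine of [1], we divide time into *blocks*. A block ends with its first unerased slot or with its $N$th slot, whichever comes first. Positions within a block are numbered from $0$.

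For any schedule, let $\pi_t=u_t/Z_{t-1}$, with $0/0=0$. The chain rule for entropy and the definition of $T$ give

$$
\mathsf H=\bar\epsilon\sum_t\mathbb E[Z_{t-1}h_b(\pi_t)],\qquad \mathbb ET=\sum_t\mathbb EZ_{t-1},\qquad 1=\bar\epsilon\sum_t\mathbb E[Z_{t-1}\pi_t].
$$

Suppose that a block begins at time $b+1$. Let $\vec p^{\,b}$, a function of $\theta^b$, list the values that $\pi_{b+1},\dots,\pi_{b+N}$ take if only erasures follow. Along this continuation $Z$ stays equal to $Z_b$, so (4) gives $\vec p^{\,b}\in\Delta_d$. The block reaches position $i$ with conditional probability $\epsilon^i$. Summing over blocks, we obtain

$$
\mathsf H-R^*\mathsf L=\mathbb E\sum_bZ_b\Psi(\vec p^{\,b}). \tag{10}
$$

**Lemma IV.2.** *If $(\star)$ holds, then $C\ge R^*$.*

*Proof.* Set $u_t=\delta_iZ_{t-1}$ when slot $t$ has position $i$ in its block. Then $\mathbb EZ_t\le(1-\bar\epsilon\delta_d)^t$. By (10) and Lemma II.1, it suffices to verify (4). We may take $t\ge N$, since the case $t=N$ implies the earlier ones. Let $\Sigma=(u_{t-d}+\dots+u_t)/Z_{t-N}$.

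If the first $d$ slots of the window are erased, then $\Sigma=\sum_i\delta_i\le1$.

Otherwise, let the first unerased slot be $t-d+m$, where $0\le m\le d-1$. The first $m+1$ terms $x_0,\dots,x_m$ of $\Sigma$ are entries of $\vec\delta$ with distinct indices. Each later term is at most $(1-x_m)\delta_0$. Since $1-\delta_{d-1}\ge d\delta_d$, condition $(\star)$ gives $d\delta_0\le1$, and so $G:=(d-m)\delta_0\le1$. Therefore,

$$
\begin{aligned}
\Sigma&\le G+\sum_{i<m}x_i+(1-G)x_m
\overset{(a)}{\le}G+\sum_{i<m}\delta_i+(1-G)\delta_m\\
&=\sum_{i\le m}\delta_i+(d-m)\delta_0(1-\delta_m)
\overset{(b)}{\le}\sum_{i\le m}\delta_i+(d-m)\delta_d\le1,
\end{aligned}
$$

where

- (a) holds because both $\vec\delta$ and the non-negative weights $1,\dots,1,1-G$ are non-increasing, and
- (b) follows from $\delta_m\ge\delta_{d-1}$ and $(\star)$. ∎

**Lemma IV.3.** *We always have $C\le R^*$. If $(\star)$ fails, then $C<R^*$.*

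*Proof.* Every term of (10) is non-positive, which gives the first claim.

For the second, fix a schedule. Let $\vec p$ be the vector of its first block, and let $\vec p\,'$ be the vector of the block that begins at time $N$ when $\theta^d=(1,\dots,1,0)$. Keeping only these two blocks in (10) gives

$$
\mathsf H-R^*\mathsf L\le\Psi(\vec p)+\epsilon^{d-1}\bar\epsilon(1-p_{d-1})\Psi(\vec p\,'). \tag{11}
$$

Also, (4) at $t=N$ gives

$$
p_0+\dots+p_{d-1}+(1-p_{d-1})p_0'\le1. \tag{12}
$$

The right side of (11) vanishes only at $\vec p=\vec p\,'=\vec\delta$. If $(\star)$ fails, then $\sum_i\delta_i=1$, and so this pair violates (12). The pairs in $\Delta_d^2$ that satisfy (12) form a compact set. Hence there is a $\gamma>0$ such that $\mathsf H\le R^*\mathsf L-\gamma$ for all schedules. By (5), $\mathsf L$ is bounded over the schedules with $\mathsf H/\mathsf L\ge R^*/2$. It follows that $\sup\mathsf H/\mathsf L<R^*$. ∎

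Theorem III.1 follows from Lemmas IV.2 and IV.3.

### B. Retransmission Schemes

We call the slots $kN+1,\dots,kN+N$ *frame* $k$, for $k\ge0$. For $j\in[N]$, put

$$
q_j:=\frac{e^{-(j-1)U}}A,\qquad g_{kN+j}:=\epsilon^kq_j,\qquad \kappa:=NU-\ln\frac1\epsilon .
$$

Equation (2) is equivalent to

$$
\ln A=NU+\kappa\epsilon/\bar\epsilon. \tag{13}
$$

We use $\bar\epsilon g$ as a test distribution for $T$, in the spirit of dual capacity bounds [7]. For a schedule, define

$$
\mathsf D:=\bar\epsilon\sum_t\mathbb E\,\phi(u_t,g_t)\ge0,\qquad \sigma_k:=Z_{kN}-\sum_{j=1}^Nu_{kN+j}\ge0 .
$$

**Lemma IV.4.** *Every schedule satisfies $U\mathsf L-\mathsf H=\mathsf D+\kappa\sum_{k\ge0}\mathbb E\sigma_k$.*

*Proof.* Write $T=KN+J$ with $J\in[N]$. Both $\bar\epsilon\,\mathbb Eu_t=P(T=t)$ and $\bar\epsilon g_t$ sum to $1$. Hence,

$$
\mathsf H+\mathsf D=-\mathbb E\ln g_T=\mathbb EK\ln\tfrac1\epsilon+U\,\mathbb E[J-1]+\ln A .
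$$

Since $\mathsf L=N(1+\mathbb EK)+\mathbb E[J-1]$, equation (13) gives $U\mathsf L-\mathsf H=\mathsf D+\kappa(\mathbb EK-\epsilon/\bar\epsilon)$.

Finally, $P(K\ge k)=\mathbb EZ_{kN}$ and $\mathbb EZ_{(k+1)N}=\epsilon\,\mathbb EZ_{kN}+\bar\epsilon\,\mathbb E\sigma_k$. Summing over $k\ge0$ gives $\mathbb EK=\epsilon/\bar\epsilon+\sum_k\mathbb E\sigma_k$. ∎

Both of our schemes send a first $1$ in a slot drawn from $q$, and resend it until it is received. They differ in the timing of the retransmissions, which carries further information. The first scheme adds a uniform random delay.

**Lemma IV.5.** *For $d\ge2$, we have $C\ge U\big(1-\sqrt{3/(N\ln N)}\big)$.*

*Proof.* Fix $m\in[N]$. A $1$ erased at time $s$ is resent at a uniformly chosen time in $\{s+N,\dots,s+N+m-1\}$. This respects the constraint. The number of retransmissions has mean $\epsilon/\bar\epsilon$, so

$$
\mathsf L=L_0+\frac{(m-1)\epsilon}{2\bar\epsilon},\qquad L_0:=\frac N{\bar\epsilon}+\sum_j(j-1)q_j .
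$$

By (2), $UL_0=H(q)+\frac\epsilon{\bar\epsilon}\ln\frac1\epsilon$.

We have $u_t=q_t$ for $t\le N$. For $t>N$, let $I_t=\{s\ge1:t-N-m<s\le t-N\}$ and $w_t=\frac1m\sum_{s\in I_t}\theta_s$. Then $u_t=\frac1m\sum_{s\in I_t}\theta_su_s$, and the log-sum inequality gives

$$
-u_t\ln u_t\ge-\frac1m\sum_{s\in I_t}\theta_su_s(\ln u_s+\ln w_t).
$$

For $s\in I_t$, the variable $u_s$ depends only on $\theta^{s-N}$. As $m\le N$, it is independent of $(\theta_i)_{i\in I_t}$. By Jensen's inequality, $\mathbb E[\ln w_t\mid\theta_s=1]\le\ln(\epsilon+\bar\epsilon/m)$.

Take expectations and sum over $t>N$. Each $s$ lies in exactly $m$ of the sets $I_t$, and $\sum_s\mathbb Eu_s=1/\bar\epsilon$. Thus,

$$
\frac{\mathsf H}{\bar\epsilon}-H(q)\ge\frac{\epsilon\,\mathsf H}{\bar\epsilon}-\frac\epsilon{\bar\epsilon}\ln\Big(\epsilon+\frac{\bar\epsilon}m\Big).
$$

Using $\ln(1+x)\le x$, we obtain $\mathsf H\ge UL_0-1/m$, and hence

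$$
U\mathsf L-\mathsf H\le\frac1m+\frac{(m-1)U}{2\bar\epsilon}.
$$

By (6), $\sqrt{2\bar\epsilon/U}\le\sqrt{3N/\ln N}\le N$ for $N\ge3$. We may therefore take $m=\lceil\sqrt{2\bar\epsilon/U}\,\rceil$, which gives $U\mathsf L-\mathsf H\le\sqrt{2U/\bar\epsilon}$. Dividing by $U\mathsf L\ge UN/\bar\epsilon$ yields $1-C/U\le\sqrt{2\bar\epsilon/U}/N\le\sqrt{3/(N\ln N)}$. ∎

The second scheme uses the whole erasure pattern of the previous frame. It spreads the erased probability mass along a greatest convex minorant. This kind of smoothing is familiar from offline packet scheduling [8]. The estimate in Step 3 below is a weighted form of the known $(\ln n)/n$ risk bound for isotonic regression [9], [10].

**Lemma IV.6.** *For fixed $\epsilon$, we have $C\ge U-O(d^{-2}\ln^2d)$.*

*Proof.* **Step 1: The scheme.** Let $\theta_1,\dots,\theta_N$ denote the erasures within one frame, and let $Q_j=q_1+\dots+q_j$. Take the greatest convex minorant of the points

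$$
\Big(Q_j,\ \sum_{i\le j}q_i\theta_i/\epsilon\Big),\qquad 0\le j\le N,
$$

and let $r_j$ be its slope on $[Q_{j-1},Q_j]$. Then $0\le r_j\le1/\epsilon$ and $\sum_{i\le j}q_ir_i\le\sum_{i\le j}q_i\theta_i/\epsilon$, with equality at $j=N$. The quantile coupling therefore provides a stochastic matrix $\Pi(j|i)$, supported on $j\ge i$ and determined by the erasures in the frame, such that

$$
q_jr_j=\sum_i\frac{\theta_i}\epsilon\,q_i\,\Pi(j|i). \tag{14}
$$

A $1$ erased in slot $i$ of a frame is resent in slot $j$ of the next frame with probability $\Pi(j|i)$. Since $j\ge i$, the constraint is respected. Exactly one $1$ is sent per frame until one is received, so $\sigma_k=0$ for all $k$. By Lemmas II.1 and IV.4, $U-C\le\mathsf D/N$. It remains to show that $\mathsf D=O(d^{-1}\ln^2d)$.

**Step 2: Reduction to one frame.** Write $u_{kN+j}=\epsilon^kf^{(k)}_j$. Then $f^{(0)}=q$, $\mathbb E\sum_jf_j^{(k)}=1$, and

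$$
f^{(k+1)}_j=\sum_i\frac{\theta_i}\epsilon f_i^{(k)}\Pi(j|i). \tag{15}
$$

Here $\theta_i$, $\Pi$ and $r$ belong to frame $k$, and are independent of $f^{(k)}$. Put

$$
D_k=\mathbb E\sum_jf_j^{(k)}\ln\frac{f_j^{(k)}}{q_j},\qquad W=\mathbb E\sum_jq_j(r_j-1)^2,
$$

so that $D_0=0$ and $\mathsf D=\bar\epsilon\sum_k\epsilon^kD_k$.

If $r_j=0$, then $f_j^{(k+1)}=0$, and we omit such indices from sums involving logarithms. By (14), (15) and the log-sum inequality,

$$
D':=\mathbb E\sum_jf_j^{(k+1)}\ln\frac{f_j^{(k+1)}}{q_jr_j}\le\mathbb E\sum_i\frac{\theta_i}\epsilon f_i^{(k)}\ln\frac{f_i^{(k)}}{q_i}=D_k .
$$

Let $\beta=2/\bar\epsilon$. Then

$$
\beta(D_{k+1}-D')=\mathbb E\sum_jf_j^{(k+1)}\beta\ln r_j\overset{(a)}{\le}D'+\mathbb E\sum_jq_j(r_j^{1+\beta}-r_j)\overset{(b)}{\le}D'+cW,
$$

where both steps use $\mathbb E\sum_jq_jr_j=1$, and

- (a) is (3) with $y=q_jr_j$ and $\lambda=\beta\ln r_j$, while
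- (b) follows from the Taylor bound $r^{1+\beta}-r\le\beta(r-1)+c(r-1)^2$ on $[0,1/\epsilon]$, with $c$ depending only on $\epsilon$.

Hence $D_{k+1}\le(1+\bar\epsilon/2)D_k+cW$, and so $D_k\le cWk(1+\bar\epsilon/2)^k$. Since $\epsilon(1+\bar\epsilon/2)<1$, we conclude that $\mathsf D=O(W)$.

**Step 3: Bounding $W$.** Let $S_j=\sum_{i\le j}q_i(\theta_i/\epsilon-1)$. Let $[Q_a,Q_b]$, with $a<j\le b$, be the maximal linear piece of the minorant that contains $[Q_{j-1},Q_j]$. The minorant passes through the data points with indices $0,a,b,N$. By convexity,

$$
\frac{S_b}{Q_b}\le r_j-1\le\frac{S_N-S_a}{1-Q_a}.
$$

Therefore,

$$
(r_j-1)^2\le\max_{b\ge j}\frac{S_b^2}{Q_b^2}+\max_{a<j}\frac{(S_N-S_a)^2}{(1-Q_a)^2}.
$$

With $v=\bar\epsilon/\epsilon$, we have $\mathbb ES_b^2\le vq_1Q_b$. Group the indices $b\ge j$ according to the integer $l\ge0$ for which $2^lQ_j\le Q_b<2^{l+1}Q_j$. Doob's $L^2$ inequality, applied to each group, gives

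$$
\mathbb E\max_{b\ge j}\frac{S_b^2}{Q_b^2}\le\sum_{l\ge0}\frac{4vq_12^{l+1}Q_j}{4^lQ_j^2}=\frac{16vq_1}{Q_j}.
$$

The same argument in reversed time bounds the mean of the second maximum by $16vq_1/(1-Q_{j-1})$. Comparing sums with integrals, we get

$$
W\le16vq_1\sum_j\Big(\frac{q_j}{Q_j}+\frac{q_j}{1-Q_{j-1}}\Big)\le32vq_1\Big(1+\ln\frac1{q_N}\Big).
$$

By (7), $q_1=1/A=O(d^{-1}\ln d)$ and $\ln(1/q_N)=\ln A+dU=O(\ln d)$. Thus $W=O(d^{-1}\ln^2d)$. ∎

### C. Upper Bounds

**Lemma IV.7.** *If $\kappa\ge0$, then $C\le U$. If $\kappa<0$ and $d\ge2$, then $C\le U\big(1+\sqrt{3/(N\ln N)}\big)$.*

*Proof.* The first claim follows from Lemmas II.1 and IV.4.

Let $\kappa<0$. Then $\ln A<NU$ by (13), and (6) gives $NU>\frac23\ln N$. Comparing the law of $T$ with the geometric law $(1-e^{-U})e^{-U(t-1)}$, we get

$$
\mathsf H\le H(T)\le U(\mathsf L-N)+\ln\frac A{1-e^{-NU}}\le U\mathsf L-\ln(1-N^{-2/3}).
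$$

For $N\ge3$ we have $N^{-2/3}<\frac12$, so $-\ln(1-N^{-2/3})\le1.4N^{-2/3}$. Dividing by $U\mathsf L\ge\frac23\ln N$ gives $C/U-1\le2.1N^{-2/3}/\ln N$. This is at most $\sqrt{3/(N\ln N)}$, because $N^{1/6}\sqrt{\ln N}>1.25>2.1/\sqrt3$. ∎

The last lemma shows that the loss in Lemma IV.6 has the right order. In frame $1$, an encoder can only send mass that was erased or held back in frame $0$. The erased mass fluctuates like a random walk, so no schedule can follow $g$ exactly.

**Lemma IV.8.** *For fixed $\epsilon$, there is a $c_1>0$ such that $C\le U-c_1d^{-2}\ln^2d$ for all large $d$.*

*Proof.* By (7), for large $d$ we have $\kappa\ge1$ and $1\le n_0:=\lfloor1/U\rfloor\le N$. Fix a schedule. For $j\le n_0$, constraint (4) at $t=N+j$ rearranges to

$$
\sum_{i\le j}(u_{N+i}-\theta_iu_i)\le\sigma_0 .
$$

Put $B_j=\sum_{i\le j}(\epsilon-\theta_i)q_i=\sum_{i\le j}(g_{N+i}-\theta_ig_i)$ and $e_i=|u_i-g_i|+|u_{N+i}-g_{N+i}|$. Then

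$$
\max(B_j,0)\le\sigma_0+\sum_{i\le j}e_i. \tag{16}
$$

For $i\le n_0$ we have $q_1/e\le q_i\le q_1$. Hence $\mathbb EB_j^2\ge\epsilon\bar\epsilon jq_1^2/e^2$ and $\mathbb EB_j^4\le3j^2q_1^4$. Since $\mathbb EB_j=0$, Hölder's inequality gives

$$
\mathbb E\max(B_j,0)=\tfrac12\mathbb E|B_j|\ge\frac{(\mathbb EB_j^2)^{3/2}}{2(\mathbb EB_j^4)^{1/2}}\ge cq_1\sqrt j,
$$

where $c\in(0,1)$ depends only on $\epsilon$.

Take expectations in (16), multiply by $j^{-3/2}$, and sum over $j\le n_0$. With $\Lambda=\sum_{j\le n_0}1/j$, and using $\sum_{j\ge i}j^{-3/2}\le3i^{-1/2}$, we obtain

$$
cq_1\Lambda\le3\,\mathbb E\sigma_0+3\sum_{i\le n_0}i^{-1/2}\,\mathbb Ee_i. \tag{17}
$$

Applying (3) with $\pm\lambda$ shows that $\lambda|x-y|\le\phi(x,y)+\lambda^2y$ for $0\le\lambda\le1$. We use this with $\lambda=\gamma i^{-1/2}$, where $\gamma=c/12$, to get

$$
\sum_{i\le n_0}i^{-1/2}\,\mathbb Ee_i\le\frac{\mathsf D}{\gamma\bar\epsilon}+2\gamma q_1\Lambda .
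$$

Substituting into (17) gives $\frac c2q_1\Lambda\le3\,\mathbb E\sigma_0+3\mathsf D/(\gamma\bar\epsilon)$. By (7), $q_1\Lambda=\Theta(d^{-1}\ln^2d)$. Lemma IV.4 now shows that

$$
U\mathsf L-\mathsf H\ge\mathsf D+\mathbb E\sigma_0\ge c'd^{-1}\ln^2d, \tag{18}
$$

where $c'>0$ depends only on $\epsilon$.

For large $d$, it suffices to consider schedules with $\mathsf H/\mathsf L\ge U/2$. For these, (5) gives $U\mathsf L/2\le1+\ln\mathsf L\le\ln N+\mathsf L/N$, and so $\mathsf L=O(d)$ by (7). Dividing (18) by $\mathsf L$ completes the proof. ∎

Lemmas IV.5 and IV.7 give Theorem III.2(i), and Lemmas IV.6 and IV.8 give Theorem III.2(ii).

## V. Conclusion

For $0<\epsilon<1$, we gave a necessary and sufficient condition for the expression in [1] to equal the feedback capacity of the $(d,\infty)$-RLL input-constrained BEC. For fixed $\epsilon$, that expression exceeds the capacity by a factor tending to $1/\bar\epsilon$ as $d\to\infty$, whereas the root of (2) exceeds it by only $\Theta(d^{-2}\ln^2d)$.

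We leave two questions open. The first is whether some larger finite $Q$-graph gives a tight bound when $(\star)$ fails. The second is whether $(U-C)d^2/\ln^2d$ converges for fixed $\epsilon$, and if so, to what limit.

## Appendix A: Proof of Proposition III.1

We use Lemma IV.1 throughout. Put $a=dR^*$ and $s=\ell_d-\ell_0=\mu(\epsilon^{-d}-1)$.

**The case $d=1$.** Here $\delta_0+\delta_1<1$, so $\mu=0$ and $(\star)$ holds.

**The case $d=2$.** Suppose that $(\star)$ fails, and let $\varphi=(1+\sqrt5)/2$. Then $1-\delta_0-\delta_1=\delta_2<\delta_0(1-\delta_1)$, and so

$$
(1-\delta_0)^2\le(1-\delta_0)(1-\delta_1)<\delta_0 .
$$

This gives $1-\delta_0<1/\varphi$ and $\ell_0<\ln\varphi$.

Also, $\delta_2<\delta_0(1-\delta_2)$, so $e^s>1/(1-\delta_0)>\varphi$. Hence $\mu=s\epsilon^2/(1-\epsilon^2)>\epsilon^2\ln\varphi$. Since $(5-2\epsilon)(1+\epsilon)\le49/8$, we have

$$
a\ge2R\big(\tfrac13,\tfrac13,\tfrac13\big)=\frac{6h_b(1/3)\,\bar\epsilon}{5-2\epsilon}\ge0.62(1-\epsilon^2)>(1-\epsilon^2)\ln\varphi .
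$$

Thus $\ell_0=a+\mu>\ln\varphi$, which is a contradiction.

**The case $d\ge3$: sufficiency.** Let $\bar\epsilon\le1/(N^2\ln d)$. We may assume that $\mu>0$. Then $\delta_0\ge1/N$, so $\mu\le\ell_0\le\ln d$. Using $\epsilon^d\ge1-d\bar\epsilon$ and $\ln d>1$, we get

$$
s\le\frac{d\bar\epsilon\ln d}{1-d\bar\epsilon}\le\frac d{N^2-d}\le\frac1N .
$$

Hence $se^{\ell_d}\le dse^s\le ds/(1-s)\le1$. It follows that

$$
\ln\frac{\delta_0}{\delta_d}=\int_{\ell_0}^{\ell_d}\frac{e^x}{1+e^x}\,dx\le(1-\delta_d)s\le\delta_d\le-\ln(1-\delta_{d-1}),
$$

which is $(\star)$.

**The case $d\ge3$: necessity.** Assume $(\star)$. We show that $\bar\epsilon<1/((d-1)^2\ln d)$. With $x=\delta_{d-1}$,

$$
(d-1)x\le1-\delta_0-\delta_d\le1-\delta_0-\delta_0(1-x)\le(1-\delta_0)(1-x).
$$

Using $(\star)$ once more,

$$
e^s\le\frac{1-\delta_0(1-x)}{(1-\delta_0)(1-x)}=1+\frac x{(1-\delta_0)(1-x)}\le\frac d{d-1}.
$$

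The map $\ell\mapsto1/(1+e^\ell)$ is convex and decreasing for $\ell\ge0$, and $\sum_i\delta_i\le1$. So the average of the $\ell_i$ is at least $\ln d$, that is, $\mu\sum_i\epsilon^{-i}\ge N(\ln d-a)$. By the AM–GM inequality, $\sum_i\epsilon^i\ge N\epsilon^{d/2}\ge N\epsilon^{d-1}$. Therefore,

$$
s=\Big(\mu\sum_i\epsilon^{-i}\Big)\,\bar\epsilon\,\Big(1-\frac{\epsilon^d}{\sum_i\epsilon^i}\Big)\ge(\ln d-a)\,\bar\epsilon\,(N-\epsilon).
$$

Combining the two bounds on $s$ gives

$$
(\ln d-a)\,\bar\epsilon\,(d+\bar\epsilon)\le\lambda_d:=\ln\frac d{d-1}. \tag{19}
$$

Inequality (8) turns an upper bound on $\bar\epsilon$ into one on $a$, and (19) does the reverse.

For $d=3$, we start from $\bar\epsilon<1$ and apply them alternately:

| Round | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| (8) gives $a<$ | 0.97 | 0.88 | 0.67 | 0.45 |
| (19) then gives $\bar\epsilon<$ | 0.83 | 0.53 | 0.30 | 0.20 |

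Since $0.2<1/(4\ln3)$, this settles $d=3$.

For $d\ge4$, we have $4\lambda_d\le d\lambda_d\le4\ln\frac43<1.151$. We also have $d\ln(1+e^{1/4}/d)<\ln d-\frac14$. This is checked directly for $d=4$, and follows from $e^{1/4}<\ln5-\frac14$ for $d\ge5$. Hence (8) forces $\ln d-a>\frac14$.

Now (19) gives $d\bar\epsilon<1.151$, and (8) gives $a\le d\bar\epsilon\ln2<0.8$. So $\ln d-a>0.586$. A second use of (19) and (8) gives

$$
da\le\frac{d\lambda_d\ln2}{0.586}<1.37<\ln d .
$$

Thus $\ln d-a>\frac{d-1}d\ln d$, and (19) yields $\bar\epsilon(d-1)\ln d<\lambda_d<\frac1{d-1}$. ∎
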